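# Symmetry of the Shape Tensor Approximation and its Role in Preventing Mesh Degeneration for the Planar Torsion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetzel and Starke observed numerically that shape gradients for the elastic strain norm behave better than those for the norm of the full gradient. We prove that the two methods differ qualitatively before any discretization. We treat the planar torsion problem with prescribed area, in the Hilbert space case $p=2$ and in continuous time. Let $\phi$ be the conformal map of the disk onto a smooth initial shape. If the Dirichlet energy of $\log\phi'$ is below an absolute constant, the elastic flow exists for all time, and the deformations converge exponentially to a diffeomorphism onto the optimal disk. No bound on the curvature or on the size of the shape tensor is needed. If $\arg\phi'$ is small and $1/|\phi'|$ exceeds a logarithmic barrier at one point, the flow for the full gradient breaks down in finite time, and the aspect ratio of the deformation tends to infinity. Both results apply to an open set of shapes which contains boundaries arbitrarily $C^1$-close to the circle. The difference comes from a cancellation in the trace of the symmetric best approximation of the shape tensor.

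## 1. Introduction

A shape gradient method moves the current domain, and with it the mesh, along the negative Riesz representative of the shape derivative. Two common inner products are those of the full gradient and of the elastic strain. The second is often preferred because it produces better meshes [6, 19]. Starke [20] obtained the first kind of gradient from a best approximation of the Laurain–Sturm shape tensor [13]. Hetzel and Starke [12] showed that the second kind results when the approximation is required to be symmetric. They locate the benefit of this constraint in the behavior of the iteration, and their evidence is numerical. Since the two norms are equivalent modulo rigid motions by Korn's inequality, it is not clear why the choice should matter.

The available theory does not answer this question. In [6], mesh degeneration is traced to spurious descent directions of the discretized functional. The error analyses [9, 10] of $H^1$ shape gradient flows assume a smooth solution on a finite time interval. Convergence of the shapes under $W^{1,\infty}$ steepest descent is proved in [5], along a subsequence, provided the accumulated deformations stay bounded. Long-time results exist for flows with a comparison principle [2] and for Sobolev gradient flows of the length [18], but they do not concern the two metrics above.

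We compare the two flows for the torsion problem with an area constraint, starting from smooth Jordan domains.

* The elastic flow converges without degeneration whenever the Dirichlet energy $\mathcal E$ of $\log\phi'$ is small (Theorem 5.1). This energy is scale invariant. It defines the Weil–Petersson curves, which are the chord-arc curves of Sobolev class $H^{3/2}$ [1, 21]. It does not control the maximum of the shape tensor, so the theorem is not a perturbation of the linearized flow.
* The flow for the full gradient degenerates in finite time for shapes with small $\arg\phi'$ which satisfy a pointwise lower bound on $1/|\phi'|$ (Theorem 6.1).

For a shallow reentrant corner of angle $\pi(1+\beta)$, rounded at scale $r$, the first result applies as long as $\beta^2\log(1/r)$ is small. The second applies as soon as $\beta\log(1/r)-\log\log(1/r)$ is large. These ranges overlap.

The proofs use classical tools: complex potentials in plane elasticity [14], Friedrichs' operator [7], the evolution of conformal maps familiar from Hele-Shaw flow [11], and local Dirichlet integrals [17]. Theorem 5.1 is analogous to the small data theory for the Muskat problem in $H^{3/2}$ [4]. The use of a positive nonlocal quadratic form to force blow-up has a precedent in [3]. The new ingredients are the estimate for the trace of the symmetric tensor in Theorem 4.1 and the drift inequality in Lemma 3.3. We make no claim for $p\neq2$, for three dimensions, for other functionals, or for the elastic flow at large energy.

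Section 2 introduces the flows and an example that accompanies the discussion. Section 3 transfers both flows to the unit disk. The effect of the symmetry constraint is isolated in Section 4. Sections 5 and 6 prove convergence and degeneration, respectively.

## 2. Shape tensor formulation and the two shape gradient flows

We identify $\mathbb R^2$ with $\mathbb C$. A shape $\Omega$ is *admissible* if it is a Jordan domain with $C^\infty$ boundary and area $\pi$, whose barycenter is $0\in\Omega$. We minimize
$$J(\Omega)=-2\int_\Omega u\,dx,\qquad -\Delta u=2\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega .$$
Up to scaling, this is Example 3 of [12] for shapes inside the unit disk. The optimal shape is the unit disk $\mathbb D$ [15]. The adjoint state equals $u$, and the shape tensor is $K=|\nabla u|^2I-2\nabla u\otimes\nabla u$. With $g=|\nabla u|^2$ on $\partial\Omega$,
$$J'(\Omega)[\chi]=(K-4uI,\nabla\chi)=-\int_{\partial\Omega}g\,\chi\cdot n\,ds .$$

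Put $\lambda=4|\Omega|^{-1}\int_\Omega u$. The directions of steepest descent for the elastic strain and for the full gradient are defined by
$$(\varepsilon(\theta),\varepsilon(\chi))=((4u-\lambda)I-K,\nabla\chi),\tag{E}$$
$$(\nabla\theta,\nabla\chi)=((4u-\lambda)I-K,\nabla\chi),\tag{G}$$
for all $\chi\in H^1(\Omega;\mathbb R^2)$. The right-hand side equals $\int_{\partial\Omega}(g-\lambda)\chi\cdot n\,ds$ and vanishes on rigid body modes. Testing with $\chi=\mathrm{id}$ gives $\int_\Omega\operatorname{div}\theta=0$.

We fix the translations by $\int_{\partial\Omega}x\,(\theta\cdot n)\,ds=0$, and in (E) we fix the rotation by $\int_\Omega\operatorname{curl}\theta=0$. Up to a constant vector, the solution of (E) is then the Lagrange multiplier of [12, Section 7] for $p=2$. The corresponding symmetric best approximation of the shape tensor is
$$S=K+\lambda I+\varepsilon(\theta).$$
Dropping the symmetry constraint replaces $\varepsilon(\theta)$ by $\nabla\theta$ and leads to (G).

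For either choice, the shape gradient flow is
$$\partial_t\Phi_t=\theta_{\Omega_t}\circ\Phi_t,\qquad \Phi_0=\mathrm{id},\qquad\Omega_t=\Phi_t(\Omega_0).\tag{2.1}$$
It preserves area and barycenter. A mesh of $\Omega_0$ is carried along by $\Phi_t$, and the condition number of $\nabla\Phi_t$ measures its distortion.

**Lemma 2.1.** *For admissible $\Omega_0$, each flow has a unique smooth solution on a maximal interval $[0,T^\ast)$. If the domains $\Omega_t$, $t<T^\ast$, are uniformly of class $C^{1,a}$ for some $a\in(0,1)$, then $T^\ast=\infty$.*

*Proof.* Pull the problems for $u$ and $\theta$ back by an embedding $\Phi\in C^{m,a}(\overline\Omega_0)$, $m\ge1$. They become elliptic problems in divergence form with coefficients rational in $\nabla\Phi$. By Schauder theory, $\theta\circ\Phi\in C^{m,a}$ depends smoothly on $\Phi$ and has norm at most $C(1+\|\Phi\|_{C^{m,a}})$. Here $C$ depends on $\Phi$ only through its $C^{1,a}$ norm and its bi-Lipschitz constant. So (2.1) is an ordinary differential equation whose lifespan does not depend on $m$.

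On uniformly $C^{1,a}$ domains, $\theta$ is bounded in $C^{1,a}$. Gronwall's inequality then bounds these two quantities on bounded time intervals. ∎

Let $\phi:\mathbb D\to\Omega$ be conformal with $\phi(0)=0$ and $\phi'(0)>0$. We write
$$L=\log\phi',\qquad N=L',\qquad h=1/\phi',\qquad \varrho=1-|\zeta|^2,\qquad \ell=2+\log(1/\varrho).$$
Our results are stated in terms of
$$\mathcal E(\Omega)=\int_{\mathbb D}|N|^2,\qquad \mathcal M(\Omega)=\max_{\mathbb D}\frac{|h|}{\ell}.$$

**Example 1 (Disk with two shallow notches).** For $0<\beta<1$ and $0<r<1/2$, let
$$\phi'(\zeta)=c\,\bigl(1-(1-r)\zeta^2\bigr)^\beta,$$
where $c\in(0,1]$ is fixed by the area. Since $|\arg\phi'|<\pi\beta/2$, the map $\phi$ is injective on $\overline{\mathbb D}$. It is odd, so $\Omega_{\beta,r}=\phi(\mathbb D)$ is admissible. Its boundary is analytic and has two rounded reentrant corners. The power series of $L$ and evaluation at $\zeta^2=1-r$ give
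$$\mathcal E(\Omega_{\beta,r})\le2\pi\beta^2\log\frac1r,\qquad \mathcal M(\Omega_{\beta,r})\ge\frac{r^{-\beta}}{4+2\log(1/r)} .\tag{2.2}$$

## 3. Conformal representation of the shape gradients

Integrals over $\mathbb T=\partial\mathbb D$ refer to normalized arclength, as do the norms $\|\cdot\|_r$ and the product $\langle\cdot,\cdot\rangle$. The norm of $L^2(\mathbb D)$ is $\|\cdot\|$. We denote the Bergman projection by $P$, the Cauchy projection by $\mathcal C$, the Poisson integral by $\mathcal P$, and $\partial/\partial\zeta$ by $\partial$. Standard facts on Hardy spaces and conformal maps are taken from [8, 16].

For $\zeta\in\mathbb D$ and holomorphic $G$, put
$$M_\zeta(w)=\frac{w+\zeta}{1+\bar\zeta w},\qquad \varkappa(\zeta,w)=\frac{\varrho(\zeta)\varrho(w)}{|1-\bar\zeta w|^2},\qquad G_\zeta(w)=\frac{G(w)-G(\zeta)}{w-\zeta}.$$
The first-order Taylor remainder of $G$ at $\zeta$ is $(w-\zeta)^2G_{\zeta\zeta}$. For holomorphic $G$ and $X$,
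$$\mathcal P[G\bar X](\zeta)=G(\zeta)\overline{X(\zeta)}+\varrho\,\langle G_\zeta,X_\zeta\rangle .\tag{3.1}$$
Moreover, $G_\zeta(w)=\int_0^1G'(\zeta+t(w-\zeta))\,dt$. Littlewood's subordination principle therefore gives
$$\bigl\|(G_\zeta-G'(\zeta))\circ M_\zeta\bigr\|\le\bigl\|(G'-G'(\zeta))\circ M_\zeta\bigr\|,\tag{3.2}$$
and the same inequality holds for $\|\cdot\|_2$.

Let $U=u\circ\phi$ and $k=4P(U\phi')$. Let $q=|\nabla U|^2$ on $\mathbb T$, so that $g\circ\phi=q|h|^2$. For $\Omega=\mathbb D$ we have $q=k=\lambda=1$. The unit tangent is $\tau=in$. We identify functions on $\partial\Omega$ and on $\mathbb T$ through $\phi$.

**Lemma 3.1.** *Write $\theta\circ\phi=A+\bar B$ on $\mathbb T$, with $A,B$ holomorphic and $A(0)=0$, and put $Z=\zeta^2B'$. In both cases,*
$$qh=Z+\bar k\quad\text{on }\mathbb T.\tag{3.3}$$
*In case* (G),
$$A'h=kh-\lambda,\qquad \partial_\tau\theta=(2kh-\lambda-g)\,\tau .\tag{3.4}$$
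*In case* (E), *the function $F=(\operatorname{div}\theta+2\lambda+\frac i2\operatorname{curl}\theta)\circ\phi$ is holomorphic. Its real part is $\sigma=(\operatorname{tr}S)\circ\phi$, and*
$$A'h=F-kh-\lambda,\qquad P(\sigma\phi')=2k,\qquad\int_{\mathbb D}|\phi'|^2\operatorname{Im}F=0.\tag{3.5}$$

*Proof.* In case (G), $\theta$ is harmonic, so $\theta\circ\phi=A+\bar B$ in $\mathbb D$. For holomorphic $\chi$, equation (G) reads
$$2\operatorname{Re}\int_\Omega\theta_z\overline{\chi_z}=\int_\Omega(8u-2\lambda)\operatorname{Re}\chi_z .$$
This gives $A'=k-\lambda\phi'$. The boundary condition $\partial_n\theta=(g-\lambda)n$ becomes $A'+\bar Z=q\bar h-\lambda\phi'$, which is (3.3). In either case,
$$\partial_\tau\theta=(A'-\bar Z)h\,\tau,\tag{3.6}$$
and (3.4) follows.

In case (E), $\operatorname{div}\varepsilon(\theta)=0$ is the Cauchy–Riemann system for $F$. A holomorphic $\chi$ has $\varepsilon(\chi)=(\operatorname{Re}\chi_z)I$, so testing with it gives $P(\sigma\phi')=2k$. The boundary condition $\varepsilon(\theta)n=(g-\lambda)n$ gives $\partial_\tau\theta=(F-\lambda-g)\tau$. By (3.6), $A'-\bar Z=(F-\lambda)\phi'-q\bar h$. We already know that $q\bar h-k$ has only negative frequencies. Comparing frequencies yields (3.3) and the formula for $A'$. The last identity in (3.5) is the normalization of the rotation. ∎

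Along the flow, $\partial_t\phi$ has the same normal component as $A+\bar B$. Hence $V=h(\partial_t\phi-A)$ is holomorphic, $V(0)=0$, and
$$\operatorname{Re}(V/w)=\operatorname{Re}(\bar Bh/w)\quad\text{on }\mathbb T .\tag{3.7}$$
The field $W=\bar Bh-V$ is tangent to $\mathbb T$, and its trajectories on $\mathbb T$ are the preimages of the material boundary points. Let $D_t$ denote differentiation along the trajectories of $W$ in $\overline{\mathbb D}$. From $\partial_t\phi=A+V\phi'$ and $h'=-hN$ we obtain
$$D_tL=A'h-\partial W,\qquad D_tN=(A'h)'-\partial^2W-N\,\partial W .\tag{3.8}$$

The estimates below are made under the assumption
$$\|\arg\phi'\|_\infty\le\epsilon_\ast\ \text{ in case (G)},\qquad \mathcal E^{1/2}\le\epsilon_\ast\ \text{ in case (E)},\tag{3.9}$$
with a small absolute constant $\epsilon_\ast$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. We set
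$$\delta=\|\arg\phi'\|_\infty\ \text{ in case (G)},\qquad\delta=\|\varrho^{1/800}N\|\ \text{ in case (E)}.$$

Both norms in (3.9) are Möbius invariant, so $\|L\circ M_\zeta-L(\zeta)\|_2\le2\epsilon_\ast$ for all $\zeta$. In particular $\varrho|N|\le2\epsilon_\ast$, and
$$\exp|L(w)-L(\zeta)|\le C\varkappa(\zeta,w)^{-1/100}.\tag{3.10}$$
The John–Nirenberg inequality bounds $\|\exp|L-L(0)|\|_{400}$. The theorem of M. Riesz in case (G), and the Sobolev embedding on $\mathbb T$ in case (E), give $\|L-L(0)\|_{400}\le C\delta$. The area constraint then gives $|L(0)|\le C\delta$. Thus
$$\|\phi'-1\|_{200}+\|h-1\|_{200}\le C\delta .\tag{3.11}$$
We often use the pointwise bound $|G|+\varrho|G'|\le C\|G\|_{200}\,\varrho^{-1/200}$. We also write $b=(h-h(0))/\zeta$ and $\hat q(\zeta)=q(\zeta/|\zeta|)$, with $\hat q(0)=q(1)$.

**Lemma 3.2.** *Under* (3.9),
$$\|q-1\|_{C^{49/50}}+\|k-1\|_{C^{39/40}}+\|B'\|_{200}+|\lambda-1|\le C\delta,$$
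$$|k'|+|Z'-\hat qh'|+\varrho^{-1}|Z+\bar k-\hat qh|\le C\delta\varrho^{-1/40}.\tag{3.12}$$
*Moreover, $\|B\|_\infty\le C(\delta+\|A\|_\infty)$. In case* (G), *$\|A\|_\infty\le C\delta$.*

*Proof.* Since $-\Delta U=2|\phi'|^2$, the $W^{2,100}$ estimate and (3.11) give the bounds for $q$ and $\lambda$. By (3.3), with $\hat q=\hat q(\zeta)$ frozen,
$$k'=\partial\,\mathcal C[(q-\hat q)\bar h],\qquad Z'-\hat qh'=\partial\,\mathcal C[(q-\hat q)h],\qquad Z+\bar k-\hat qh=\mathcal P[(q-\hat q)h].$$
So the left-hand side of (3.12) is at most $C\delta\int_{\mathbb T}|w-\zeta|^{-51/50}|h|$, and Hölder's inequality proves (3.12).

Together with $k(0)=\int_{\mathbb T}q\bar h$, this gives the bound for $k$. Then (3.3) gives the bound for $B'$. The normalization of the translations bounds $|B(0)|$ by $C\|A\|_\infty+C\|B-B(0)\|_\infty$. The last assertion follows from $A'=k-\lambda\phi'$. ∎

The next inequality is used for both flows.

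**Lemma 3.3.** *Under* (3.9),
$$D_t\log\varrho\ \ge\ \Bigl(1+\frac2\ell\Bigr)\frac{|Z|^2}{\hat q}-C\bigl(\delta+\|B\|_\infty\bigr).$$

*Proof.* On $\mathbb T$ we have $\bar Bh/w=b\bar B+h(0)\overline{wB}$. By (3.7) and (3.1),
$$D_t\log\varrho=-\frac{2\operatorname{Re}(\bar\zeta W)}{\varrho}=2|\zeta|^2\operatorname{Re}\langle b_\zeta,B_\zeta\rangle-2h(0)\operatorname{Re}(\zeta B).\tag{3.13}$$
Fix $\zeta$ and let $G=B_\zeta=\sum G_nw^n$. Since $B$ is bounded in $C^{3/4}$ up to a constant, $\|G\|_2\le C$.

Write $b=wB'/\hat q+X$. By (3.3), on $\mathbb T$,
$$X=(1/q-1/\hat q)\,\bar wZ+\bar w\,(\bar k/q-h(0)).$$
Hence $|X-X_\ast|\le C\delta|w-\zeta|^{1/2}(1+|Z|)$ for some constant $X_\ast$. Since $\int_{\mathbb T}\bar G/(w-\zeta)=0$,
$$|\langle X_\zeta,G\rangle|=\Bigl|\int_{\mathbb T}\frac{X-X_\ast}{w-\zeta}\,\bar G\Bigr|\le C\delta .$$

For the main term, note that $(wB')_\zeta=wG'+\Gamma$ with $\Gamma=(wG)_\zeta$. The coefficients satisfy $G_n=\Gamma_n-\zeta\Gamma_{n+1}$ and $\Gamma_0=G(\zeta)=B'(\zeta)$. Therefore
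$$2\operatorname{Re}(\Gamma_n\bar G_n)=|G_n|^2+|\Gamma_n|^2-|\zeta|^2|\Gamma_{n+1}|^2 ,$$
and summation gives
$$2\operatorname{Re}\langle(wB')_\zeta,G\rangle\ge|B'(\zeta)|^2+\sum(2n+1)|G_n|^2 .$$
Since $\sum|\zeta|^{2n}/(2n+1)\le\ell/2$, the last sum is at least $2|G(\zeta)|^2/\ell$ by Cauchy–Schwarz. Insert this into (3.13) and use $|\zeta B'|\ge|Z|$. ∎

## 4. The trace of the symmetric best approximation

By (3.5), $\sigma$ solves a nonlocal equation. We show that it is nevertheless determined, up to a small relative error, by the local quantity $|h|^2$.

**Theorem 4.1.** *In case* (E), *under* (3.9),
$$\Bigl|\frac{\sigma}{|h|^2}-2\Bigr|\le C(\delta+\mathcal E)\quad\text{in }\mathbb D,\qquad\|A\|_\infty+\|B\|_\infty\le C\delta .$$
*In particular, $\operatorname{tr}S=(2+O(\mathcal E^{1/2}))\,|\nabla u|^2$ on $\partial\Omega$.*

Example 1 shows that both sides of the last relation can be arbitrarily large.

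The proof requires an estimate for $[G](\zeta)=\|G_\zeta\|_2$. By a *weight* we mean a function $\omega=\varrho^{a}|h|^j$ with $|a|\le1/4$ and $|j|\le4$.

**Lemma 4.2.** *Under* (3.9), *for every weight $\omega$ and every holomorphic $G$,*
$$\bigl\|\omega[G]^2\bigr\|+\sup_{w\in\mathbb T}\int_0^1\bigl(\omega[G]^2\bigr)(rw)\,dr\le C\int_{\mathbb D}\omega|G'|^2 .$$

*Proof.* Comparing Taylor coefficients of $G\circ M_\zeta$ gives
$$\varrho\,[G]^2=\|G\circ M_\zeta-G(\zeta)\|_2^2\le\frac2\pi\int_{\mathbb D}|G'|^2\,\varkappa(\zeta,\cdot).$$
By (3.10) and $(\varrho(\zeta)/\varrho(w))^{\pm1}\le4/\varkappa$, we have $\omega(\zeta)\le C\varkappa^{-1/3}\omega(w)$. Thus
$$\bigl(\omega[G]^2\bigr)(\zeta)\le C\int_{\mathbb D}\omega|G'|^2\,\frac{\varkappa(\zeta,\cdot)^{2/3}}{\varrho(\zeta)} .$$
As a function of $\zeta$, the kernel has squared $L^2(\mathbb D)$ norm $\int_{\mathbb D}\varrho^{-2/3}<\infty$, by Möbius invariance. Its integral along a radius is bounded too, because $\varkappa$ decays exponentially in the hyperbolic distance. Minkowski's inequality finishes the proof. ∎

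*Proof of Theorem 4.1.* Differentiate the identity $F\phi'+P(\bar F\phi')=4k$ from (3.5). Since $P$ maps antiholomorphic functions to constants, we obtain
$$F'+2\sigma N=4k'h-R,\tag{4.1}$$
where
$$R(\zeta)=\frac{2h(\zeta)}\pi\int_{\mathbb D}\frac{\bar w\,\overline{(F-F(\zeta))}\,(\phi'-\phi'(\zeta))}{(1-\zeta\bar w)^3}.$$
The density $|1-\bar\zeta w|^{-1}$ defines a Carleson measure, uniformly in $\zeta$. Hence $|R|\le C|h|\,[F]\,[\phi']$.

Apply Lemma 4.2 to $F$ with a weight $\omega$, and to $\phi'$ with the weight $|h|^2$. This gives $\|\omega^{1/2}R\|\le C\mathcal E^{1/2}\|\omega^{1/2}F'\|$. For small $\epsilon_\ast$ this term can be absorbed in (4.1). With $\Lambda=\max|\sigma|/|h|^2$, which is finite by smoothness, we find
$$\|\omega^{1/2}F'\|\le C\bigl\|\omega^{1/2}\bigl(\Lambda|h|^2|N|+|k'h|\bigr)\bigr\|,\qquad\|\omega^{1/2}R\|\le C\mathcal E^{1/2}\|\omega^{1/2}F'\| .\tag{4.2}$$

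For $\omega=\varrho^{1/4}$, this yields $\|\varrho^{1/8}F'\|\le C(1+\Lambda)\delta$. Consequently $|F-F(0)|\le C(1+\Lambda)\delta\varrho^{-1/8}$. The identities $\frac1\pi\int_{\mathbb D}\sigma\phi'=2k(0)$ and $\int_{\mathbb D}|\phi'|^2\operatorname{Im}F=0$ now determine $F(0)$ up to an error $C(1+\Lambda)\delta$. So
$$|F-2|\le C(1+\Lambda)\,\delta\varrho^{-1/8}.\tag{4.3}$$
For $\omega=|h|^{-4}$, (4.2) yields $\||h|^{-2}F'\|\le C(1+\Lambda)\mathcal E^{1/2}$.

The term in (4.1) which is linear in $N$ disappears when we differentiate $\sigma/|h|^2$:
$$2\,\partial\bigl(\sigma|h|^{-2}\bigr)=(F'+2\sigma N)|h|^{-2}=(4k'h-R)|h|^{-2}.$$
Along any radius, Lemma 4.2 gives
$$\int_0^1|R|\,|h|^{-2}dr\le C\int_0^1|h|^{-2}[F]\cdot|h|[\phi']\,dr\le C\bigl\||h|^{-2}F'\bigr\|\,\|N\|\le C(1+\Lambda)\mathcal E .$$
Together with (3.12), and (4.3) at the origin, this shows
$$\bigl|\sigma|h|^{-2}-2\bigr|\le C(1+\Lambda)(\delta+\mathcal E).$$
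For small $\epsilon_\ast$ it follows that $\Lambda\le3$, which proves the first assertion. Finally, $A'=(F-\lambda)\phi'-k$ and (4.3) give $|A'|\le C\delta\varrho^{-1/4}$. The bounds for $A$ and $B$ follow. ∎

## 5. Global convergence of the elastic shape gradient flow

**Theorem 5.1.** *There are $\epsilon_0,c>0$ with the following property. If $\Omega_0$ is admissible and $\mathcal E(\Omega_0)\le\epsilon_0$, then the flow* (2.1) *for* (E) *is smooth for all $t\ge0$. There is a $C^1$ diffeomorphism $\Phi_\infty:\overline\Omega_0\to\overline{\mathbb D}$ with*
$$\|\Phi_t-\Phi_\infty\|_{C^1(\overline\Omega_0)}\le C(\Omega_0)\,e^{-ct}.$$
*In particular, the condition number of $\nabla\Phi_t$ is bounded for all time.*

We need two lemmas. For $s\in\{0,1/4\}$ put
$$\mathcal E_s=\int_{\mathbb D}\varrho^{-s}|N|^2,\qquad\mathcal D_s=\int_{\mathbb D}\varrho^{-s}|h|^2|N|^2=\int_{\mathbb D}\varrho^{-s}|h'|^2 .$$

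**Lemma 5.2.** *As long as* (3.9) *holds, the elastic flow satisfies*
$$\frac{d}{dt}\mathcal E_s\le-\mathcal D_s-cs\,\mathcal E_s+C\delta^2 .$$

*Proof.* The field $W$ is tangent to $\mathbb T$ and has divergence $2\operatorname{Re}\partial W$. So (3.8) gives
$$\frac12\frac d{dt}\mathcal E_s=\operatorname{Re}\int_{\mathbb D}\varrho^{-s}\bar N\bigl((A'h)'-\partial^2W\bigr)-\frac s2\int_{\mathbb D}\varrho^{-s}|N|^2D_t\log\varrho .\tag{5.1}$$

*Step 1: the nonlocal term.* Let $\tilde B=\zeta^2B$. Equation (3.7) says that $V+w^2\bar V=\bar Bh+\tilde B\bar h$ on $\mathbb T$. Since $V(0)=0$,
$$-\partial^2W(\zeta)=\partial^2\mathcal C\bigl[(\bar B-\overline{B(\zeta)})h+\tilde B\bar h\bigr](\zeta).$$
Expand $B$ and $\tilde B$ to first order at $\zeta$. The operator $\partial^2\mathcal C$ annihilates products of an affine function of $w$ with an antiholomorphic function. Also $\mathcal C[\bar wh]=b$ and $b''-\bar\zeta h''=\varrho b''-2\bar\zeta b'$. Thus
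$$-\partial^2W=\bar h\tilde B''+\overline{B'}\,(\varrho b''-2\bar\zeta b')+Q,$$
where, by (3.2),
$$|Q|\le2\int_{\mathbb T}\bigl(|B_{\zeta\zeta}|+|\tilde B_{\zeta\zeta}|\bigr)|h_\zeta|\le2\bigl([B']+[\tilde B']\bigr)[h].$$
Since $\overline{NB'}$ is antiholomorphic, integration by parts gives
$$\int_{\mathbb D}\varrho^{1-s}\,\overline{NB'}\,b''=(1-s)\int_{\mathbb D}\varrho^{-s}\,\overline{NB'}\,\bar\zeta b' .$$
We may therefore replace $-\partial^2W$ in (5.1) by $\bar h\tilde B''-(1+s)\overline{\zeta B'}\,b'+Q$.

*Step 2: the leading terms.* Write $O_\ast$ for any term bounded by $C\delta\varrho^{-1/8}$. By Lemma 3.2, Theorem 4.1 and $h'=b+\zeta b'$,
$$\bar h\tilde B''=\hat q\,\bar hh'+O_\ast,\qquad\overline{\zeta B'}\,b'=\bar Zh'+O_\ast,\qquad(\hat q\bar h-k)h'=\bar Zh'+O_\ast .$$
By (3.5) and (4.1),
$$(A'h)'=-2\sigma N-kh'-R+O_\ast .$$
When these are added, the terms containing $h'$ cancel except for $-s\bar Zh'=s\bar ZhN$. Hence
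$$\frac12\frac d{dt}\mathcal E_s\le\int_{\mathbb D}\varrho^{-s}|N|^2\Bigl(-2\sigma+s|Z||h|-\frac s2D_t\log\varrho\Bigr)+\int_{\mathbb D}\varrho^{-s}|N|\bigl(|Q|+|R|+|O_\ast|\bigr).\tag{5.2}$$
Theorem 4.1 gives $2\sigma\ge\frac72|h|^2$. Lemma 3.3 gives $D_t\log\varrho\ge\frac12|Z|^2-C\delta$, and (3.12) gives $|Z|+2|h|\ge\frac12$. The first bracket in (5.2) is thus at most
$$-3|h|^2-\frac s8|Z|^2+Cs\delta\ \le\ -2|h|^2-cs .$$

*Step 3: the remainders.* By Lemma 3.2, $|B''|+|\tilde B''|\le C|h'|+C\delta\varrho^{-1/8}$. Lemma 4.2 with $\omega=\varrho^{-s}$ gives
$$\int_{\mathbb D}\varrho^{-s}|N||Q|\le\mathcal E^{1/2}\|\varrho^{-s}Q\|\le C\epsilon_\ast(\mathcal D_s+\delta^2).$$
Estimate (4.2) with $\omega=\varrho^{-s}|h|^{-2}$ gives
$$\int_{\mathbb D}\varrho^{-s}|N||R|\le\mathcal D_s^{1/2}\|\omega^{1/2}R\|\le C\epsilon_\ast(\mathcal D_s+\delta^2).$$
The term $O_\ast$ contributes at most $C\delta\mathcal D_s^{1/2}$. For small $\epsilon_\ast$, Young's inequality completes the proof. ∎

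The forcing term $\delta^2$ decays because of the gradient structure.

**Lemma 5.3.** *As long as* (3.9) *holds, the elastic flow satisfies $\delta(t)\le C\,\mathcal E(\Omega_0)^{c}e^{-ct}$.*

*Proof.* We expand the torsional rigidity in the Taylor coefficients of $\phi$, as in [15]. By Wente's inequality [22], $T=-J=\|\nabla U\|^2$ is a continuous quartic form in $\phi'\in L^2(\mathbb D)$. Write $\phi'=1+v$ with $v=\sum v_n\zeta^n$. We have
$$-\Delta(\varrho\zeta^n)=4(n+1)\zeta^n,\qquad\int_{\mathbb D}\varrho|\zeta|^{2n}=\frac{\pi}{(n+1)(n+2)} .$$
With these identities, the function $\Psi(v)=-\log(2\pi T/\|\phi'\|^4)$, which is analytic near $v=0$, has the expansion
$$\Psi(v)=2\sum_{n\ge2}\frac{n-1}{(n+1)^2}|v_n|^2+O(\|v\|^3).$$

The constraints $\|\phi'\|^2=\pi$, $\phi'(0)>0$ and $\int_{\mathbb D}\phi|\phi'|^2=0$, together with $|\phi|\le C$, imply $|v_0|+|v_1|\le C\|v\|^2$. Since $\|v\|^2=\pi\sum|v_n|^2/(n+1)$ and $\|v\|\le C\delta$ is small,
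$$c\|v\|^2\le J(\Omega)-J(\mathbb D)\le C\|v\|^2,\qquad\Psi'(v)[v]\ge c\|v\|^2 .$$

The variation $v$ corresponds to the deformation $\chi=\mathrm{id}-\phi^{-1}$, which has $\|\nabla\chi\|_{L^2(\Omega)}=\sqrt2\|v\|$. As $\lambda=2T/|\Omega|$, equation (E) gives $\Psi'(v)[v]=-(\varepsilon(\theta),\varepsilon(\chi))/T$. It follows that $\|v\|\le C\|\varepsilon(\theta)\|_{L^2(\Omega)}$, and
$$\frac d{dt}J(\Omega_t)=-\|\varepsilon(\theta)\|_{L^2(\Omega_t)}^2\le-c\bigl(J(\Omega_t)-J(\mathbb D)\bigr).$$
Thus $\|v(t)\|\le C\mathcal E(\Omega_0)^{1/2}e^{-ct}$.

Finally, $\|\varrho^{3/2}N\|\le C\|\varrho\phi''\|\le C\|v\|$. Hölder's inequality and $\|N\|\le1$ give $\delta\le C\|v\|^{1/1200}$. ∎

*Proof of Theorem 5.1.* As long as (3.9) holds, Lemmas 5.2 and 5.3 give
$$\mathcal E(\Omega_t)\le\mathcal E(\Omega_0)+C\,\mathcal E(\Omega_0)^{c}.$$
For small $\epsilon_0$ this is less than $\epsilon_\ast^2/2$. Koebe's theorem keeps the origin away from $\partial\Omega_t$. By continuity, (3.9) holds on all of $[0,T^\ast)$.

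From now on constants may depend on $\Omega_0$. Lemma 5.2 with $s=1/4$ bounds $\mathcal E_{1/4}$ uniformly in time. Hence $|N|\le C\varrho^{-7/8}$, and $L$ is bounded in $C^{1/8}(\overline{\mathbb D})$. Since $\varrho|N|\le1/2$, Becker's criterion [16] shows that every $C^1$ limit of these maps is injective on $\overline{\mathbb D}$. By compactness they are uniformly bi-Lipschitz. The domains $\Omega_t$ are therefore uniformly $C^{1,1/8}$, and $T^\ast=\infty$ by Lemma 2.1.

The velocity $\theta$ is bounded in $C^{1,1/8}(\overline\Omega_t)$. By Theorem 4.1, $|\theta|\le C\delta$ on $\partial\Omega_t$, and so
$$\|\varepsilon(\theta)\|^2_{L^2(\Omega_t)}=\int_{\partial\Omega_t}(g-\lambda)\,\theta\cdot n\,ds\le C\delta .$$
Korn's inequality and interpolation yield $\|\theta\|_{C^1(\overline\Omega_t)}\le Ce^{-ct}$ with an absolute $c$. Thus $\Phi_t$ is uniformly bi-Lipschitz and converges exponentially in $C^1$. The image of the limit is $\overline{\mathbb D}$, because $\phi\to\mathrm{id}$. ∎

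**Remark 5.4.** Theorem 5.1 remains true if $\mu(\operatorname{div}\theta,\operatorname{div}\chi)$ with $\mu\ge0$ is added to the left-hand side of (E), with constants depending on $\mu$. Put $\gamma=(1+\mu)/(1+2\mu)>1/2$, and define $F$ by $\gamma(F-2\lambda)=(1+\mu)\operatorname{div}\theta+\frac i2\operatorname{curl}\theta$. Then $F$ satisfies the last two identities in (3.5), and $A'h=\gamma(F-2\lambda)+\lambda-kh$. In (5.2), $\sigma$ is replaced by $\gamma\sigma$, and the first bracket is still at most $-|h|^2-cs$.

**Example 1; continued.** By (2.2), the elastic flow carries $\Omega_{\beta,r}$ to the disk whenever $2\pi\beta^2\log(1/r)\le\epsilon_0$.

## 6. Degeneration without the symmetry constraint

For (G), the function $F$ in (3.5) is replaced by $2kh$. The damping is then of order $|h|$ instead of $|h|^2$, while the remaining terms are still quadratic in $h$.

**Theorem 6.1.** *There are $\epsilon_1,M_1>0$ with the following property. Let $\Omega_0$ be admissible, with $\|\arg\phi'\|_\infty\le\epsilon_1$ and $\mathcal M(\Omega_0)\ge M_1$. Then the flow* (2.1) *for* (G) *has lifespan*
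$$T^\ast\le\frac1{2\,\mathcal M(\Omega_0)^2}.$$
*The domains stay uniformly Lipschitz, but the curvature of their boundaries is unbounded, and*
$$\max_{\partial\Omega_0}\ \operatorname{cond}\nabla\Phi_t\to\infty\qquad\text{as }t\uparrow T^\ast .$$

We first show that (3.9) persists for a fixed time, and then that $\mathcal M$ cannot stay finite for that long.

**Lemma 6.2.** *There are $\epsilon_1,t_0>0$ such that $\|\arg\phi'\|_\infty\le\epsilon_1$ at $t=0$ implies* (3.9) *for $t<\min(T^\ast,t_0)$.*

*Proof.* Suppose (3.9) holds up to time $t$. We claim that $|W|\le C$ on $\mathbb T$. Let $E=\bar Bh/w$ and
$$E_-=E-\mathcal CE=h(0)\overline{wB}+\bigl(\bar B\,\mathcal Cb-\mathcal C[\bar Bb]\bigr).$$
The commutator is bounded, since $B$ is bounded in $C^{3/4}$ and $b$ in $L^2(\mathbb T)$. By (3.7), $V/w=\mathcal CE+\overline{E_-}+ia$ with a real constant $a$. This constant is bounded because $\operatorname{Im}V'(0)=-h(0)\operatorname{Im}A'(0)$. Since $W/w=E_--\overline{E_-}-ia$, the claim follows.

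Now $\partial_t\phi=A+\bar B-W\phi'$ is bounded in $L^2(\mathbb T)$. Hence $\|\phi-\mathrm{id}\|_2\le C(\epsilon_1+t)$. Under (3.11), convergence $\phi\to\mathrm{id}$ in $L^2(\mathbb T)$ implies $\phi'\to1$ in $L^4(\mathbb D)$. Then $k=4P(U\phi')\to1$ in $L^2(\mathbb D)$, and also uniformly by Lemma 3.2. We can thus choose $\epsilon_1\le\epsilon_\ast/4$ and $t_0$ so that $|\arg k|\le\epsilon_\ast/4$ for $t\le t_0$.

The tangent angle is $\arg(iw\phi')$. By (3.4) it changes at the rate $2\operatorname{Im}(kh)$. Along boundary trajectories, $\psi=\arg\phi'$ therefore satisfies
$$D_t\psi=2|kh|\sin(\arg k-\psi)-\operatorname{Im}(W/w).$$
The first term decreases $|\psi|$ wherever $|\psi|>\epsilon_\ast/4$. So $|\psi|\le\epsilon_\ast/4+Ct$, and a continuity argument finishes the proof for small $t_0$. ∎

**Lemma 6.3.** *In case* (G), *suppose that* (3.9) *holds and that $\mathcal M$ is sufficiently large. At any point $\zeta$ where $|h|/\ell$ attains its maximum,*
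$$\partial_t\log\frac{|h|}\ell\ge\mathcal M^2 .$$

*Proof.* Put $H=|h(\zeta)|=\mathcal M\ell$. Since $H\le C\varrho^{-1/200}$, the number $\ell$ is large and $\varrho H^2\le C$. At the maximum we have $\varrho N=-2\bar\zeta/\ell$, and $\partial_t$ may be replaced by $D_t$. By (3.8),
$$\partial_t\log\frac{|h|}\ell=\Bigl(1+\frac1\ell\Bigr)D_t\log\varrho-Y-\operatorname{Re}(A'h),\qquad Y=D_t\log\varrho-\operatorname{Re}\partial W .\tag{6.1}$$
By (3.4), $|A'h|\le CH$. Lemma 3.3 and $Z=\hat qh+O(1)$ give
$$D_t\log\varrho\ge\hat qH^2(1+2/\ell)-CH .\tag{6.2}$$
It remains to estimate $Y$.

*Step 1: the leading part of $Y$.* Let $m(w)=\varrho(\zeta)/(1-\bar\zeta w)^2$. For holomorphic $X$, the residue theorem gives
$$\int_{\mathbb T}|m|^2\bar wX=X'(\zeta)+2\bar\zeta X(\zeta)/\varrho .$$
Taking $X=V-\overline{B(\zeta)}h$ and using (3.7), we find
$$Y=\operatorname{Re}\int_{\mathbb T}|m|^2\,\bar w\,h\,\overline{(B-B(\zeta))}.$$
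Split $B-B(\zeta)=B'(\zeta)(w-\zeta)+B^\circ$ with $B^\circ=(w-\zeta)^2B_{\zeta\zeta}$, and split $Y=Y_1+Y_2$ accordingly. The residues at $\zeta$ and $0$ give
$$Y_1=\operatorname{Re}\,\overline{B'}\Bigl(\frac{\bar\zeta h+\varrho h'}{\zeta}-\frac{\varrho h-\varrho^2h(0)}{\zeta^2}\Bigr).$$
Since $\varrho h'=2\bar\zeta h/\ell$,
$$Y_1=\hat qH^2(1+2/\ell)+O(H).\tag{6.3}$$

*Step 2: the remainder.* For holomorphic $G$ write $\nu(G)=\|(G-G(\zeta))\circ M_\zeta\|=\|m\,(G-G(\zeta))\|$. The function $|m|^2\bar w\overline{B^\circ}$ has only negative frequencies, so $h$ may be replaced by $h-h(\zeta)$ in $Y_2$. The identity $\langle G,X\rangle=\frac1\pi\int_{\mathbb D}G\,\overline{(wX)'}$ then gives
$$|Y_2|\le C\,\nu(h)\,\|(w^2mB^\circ)'\|\le C\,\nu(h)\,\nu(B').$$
In the last step we used $|(w^2m)'|\le C|m|/|w-\zeta|$ and (3.2).

By (3.3) and Lemma 3.2, on $\mathbb T$ we have
$$\bigl|B'-(\bar\zeta/\zeta)\,\hat q(\zeta)h\bigr|\le C+C|w-\zeta|^{1/2}|h| .$$
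The Poisson integral at $\zeta$ of the square of this bound is at most $C$. Hence $\nu(B')\le C\nu(h)+C$, and
$$|Y_2|\le C\nu(h)^2+C.\tag{6.4}$$

*Step 3: use of the maximum.* Let $X=L(\zeta)-L\circ M_\zeta=\sum_{n\ge1}X_nw^n$, so that $\nu(h)=H\|e^X-1\|$. Maximality and $\varrho(M_\zeta w)\ge\varrho(\zeta)\varrho(w)/4$ imply
$$\operatorname{Re}X(w)\le\log\frac{\ell(M_\zeta w)}{\ell(\zeta)}\le\frac1\ell\log\frac4{\varrho(w)} .$$
Carathéodory's inequality $|X_n|r^n\le2\max_{|w|=r}\operatorname{Re}X$, with $r=n/(n+1)$, gives $|X_n|\le C\log(n+1)/\ell$. We also know that $\sum|X_n|^2\le C$. Using the first bound for $n\le\ell^2$ and the second for the rest, we get
$$\|X\|^2\le C\ell^{-2}\log^3\ell .$$
Now $|e^X-1|^2\le C|X|^{3/2}e^{3|X|}$, and $e^{3|X|}$ is bounded in $L^4(\mathbb D)$ by (3.10). Therefore
$$\nu(h)^2\le CH^2\|X\|^{3/2}\le CH^2\ell^{-5/4}.$$

Combining this with (6.1)–(6.4) gives
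$$\partial_t\log\frac{|h|}\ell\ge\frac{H^2}{\ell}\Bigl(\hat q-C\ell^{-1/4}-\frac C{\mathcal M}\Bigr)\ge\frac{H^2}{2\ell}\ge\mathcal M^2 .$$
This proves the lemma. ∎

*Proof of Theorem 6.1.* Choose $M_1$ so large that Lemma 6.3 applies and $2M_1^2t_0>1$. On $[0,\min(T^\ast,t_0))$, the function $\mathcal M(\Omega_t)$ is finite and locally Lipschitz, and $\mathcal M'\ge\mathcal M^3$ almost everywhere. This proves the bound for $T^\ast$.

In particular, (3.9) holds up to $T^\ast$. It gives $|\arg\phi_\zeta(w)|\le\epsilon_\ast$ for all chords, so the domains are uniformly star-shaped and Lipschitz. By Lemma 2.1 their curvature is unbounded.

Let $\gamma(t,\alpha)$ be the trajectory of the point of $\partial\Omega_0$ with arclength parameter $\alpha$. By (3.4),
$$\partial_t\log\partial_\alpha\gamma=2kh-\lambda-g .\tag{6.5}$$
We claim that
$$\sup_\alpha\int_0^{T^\ast}g(t,\gamma(t,\alpha))\,dt=\infty .\tag{6.6}$$
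Suppose not. Since $|h|^2\le2g$, we then have $\int_{t_1}^{T^\ast}|h|\,dt\le C\sqrt{T^\ast-t_1}$ along every trajectory, where $C$ now depends on the solution. By (6.5), $\gamma(t,\cdot)$ is uniformly bi-Lipschitz.

Let $\vartheta=\arg\partial_\alpha\gamma$, and let $\mathcal N(t)$ be its $C^{1/4}$ seminorm in $\alpha$ over one period. The maps $\phi^{-1}$ are uniformly $C^{1/2}$, since $\operatorname{Re}\phi'\ge c\varrho^{1/200}$. So the boundary values $\vartheta-\arg(i\phi^{-1})$ of $\operatorname{Im}L\circ\phi^{-1}$ have $C^{1/4}$ seminorm at most $C(1+\mathcal N)$. The barrier estimate for harmonic functions in planar Lipschitz domains gives
$$|\nabla(L\circ\phi^{-1})|\le C(1+\mathcal N)\operatorname{dist}(\cdot,\partial\Omega_t)^{-3/4}.$$
Thus $L\circ\phi^{-1}$ has $C^{1/4}$ seminorm at most $C(1+\mathcal N)$. Since $h=e^{-L}$ and $\partial_t\vartheta=2\operatorname{Im}(kh)$,
$$|\partial_t\vartheta(\alpha)-\partial_t\vartheta(\alpha')|\le C\bigl(|h(\alpha)|+|h(\alpha')|\bigr)(1+\mathcal N)\,|\alpha-\alpha'|^{1/4}.$$
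Integration gives
$$\mathcal N(t)\le\mathcal N(t_1)+C\sqrt{T^\ast-t_1}\,\Bigl(1+\max_{[t_1,t]}\mathcal N\Bigr).$$
For $t_1$ close to $T^\ast$, this bounds $\mathcal N$. The domains are then uniformly $C^{1,1/4}$, contrary to Lemma 2.1. This proves (6.6).

At a boundary point, $\operatorname{cond}\nabla\Phi_t\ge\det\nabla\Phi_t/|\partial_\alpha\gamma|^2$. The logarithmic derivative of the right-hand side is
$$n\cdot\partial_n\theta-\tau\cdot\partial_\tau\theta=2g-2\operatorname{Re}(kh)\ge g-C .$$
Since $g\ge0$, the last assertion follows from (6.6). ∎

**Example 1; continued.** Choose $\log(1/r)=\beta^{-3/2}$. By (2.2), as $\beta\to0$,
$$\|\arg\phi'\|_\infty\to0,\qquad\mathcal E\le2\pi\sqrt\beta\to0,\qquad\mathcal M\ge\frac{\exp(\beta^{-1/2})}{4+2\beta^{-3/2}}\to\infty .$$
These three quantities are continuous under $C^2$ perturbations of the boundary. Theorems 5.1 and 6.1 therefore have the following consequence.

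**Corollary 6.4.** *Let $T>0$. Every $C^1$ neighborhood of the unit circle contains the boundaries of a nonempty $C^2$-open set of admissible shapes with the following property. Starting from any of them, the elastic flow converges exponentially to the optimal disk with bounded distortion, while the flow for the full gradient degenerates before time $T$.*

**Remark 6.5.** The shape gradient iteration $\Omega\mapsto(\mathrm{id}+\alpha\theta)(\Omega)$, with exact solution of the boundary value problems, is the explicit Euler method for (2.1). As $\alpha\to0$, it converges in $C^1$ on compact subintervals of $[0,T^\ast)$. For the shapes of Corollary 6.4, the distortion produced by (G) thus exceeds any given bound once the step size is small enough. For (E) it stays below a fixed bound on any given time interval. Since the curvature is unbounded in Theorem 6.1, the singularity belongs to the evolving shape itself and cannot be removed by remeshing.
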